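\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal rates in the Bahadur representation of sample quantiles for associated sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sample quantiles of stationary associated sequences whose covariances are $O(k^{-b})$, $b>2$. For $b\neq 3$, the remainder in the Bahadur representation is almost surely $O((\log\log n/n)^{\kappa})$, where $\kappa=\min(1-\frac1b,\frac34-\frac1{4b})$, and this rate is attained. For $b=3$, an additional factor $\log^{1/6}n$ appears. When the bivariate densities are bounded, the optimal exponent is $\min(1-\frac1b,\frac34)$, so that the rate of the independent case is guaranteed exactly when $b\geq4$.
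\end{abstract}

\section{Introduction}

Consider a strictly stationary associated sequence $(X_n)_{n\geq1}$ of square integrable random variables with marginal distribution function $F$ and density $f$. Fix $0<p<1$ and put $U_i=F(X_i)$. We write
\[
F_n(x)=\frac1n\sum_{i=1}^n\1_{\{X_i\leq x\}},\qquad E_n(t)=\frac1n\sum_{i=1}^n\1_{\{U_i\leq t\}}
\]
for the two empirical distribution functions, and $\xi_p=\inf\{x:F(x)\geq p\}$, $\xi_{n,p}=\inf\{x:F_n(x)\geq p\}$ for the quantile and its estimator. When $f(\xi_p)>0$, the Bahadur remainder is
\[
R_n=\xi_{n,p}-\xi_p-\frac{p-F_n(\xi_p)}{f(\xi_p)}.
\]

A bound on $R_n$ transfers limit theorems from sums of indicators to sample quantiles. For independent observations, the first such bound is due to Bahadur \cite{bahadur}, and Kiefer \cite{kiefer} showed that the exact almost sure order is $(\log\log n/n)^{3/4}$. Mixing sequences were treated by Sen \cite{sen} and Yoshihara \cite{yoshihara}, and linear and nonlinear time series by Wu \cite{wu}. Under association, the empirical process was studied by Shao and Yu \cite{shao}, Louhichi \cite{louhichi} and Demichev \cite{demichev}, and quantile estimators by Cai and Roussas \cite{cai} and Douge \cite{douge2020}. The work closest to ours is Douge \cite{douge}. Assuming that the covariances are $O(k^{-b})$ with $b>(5+\sqrt{17})/2\approx4.56$, it gives, almost surely and for a suitable $\gamma>0$,
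\begin{equation}\label{old}
R_n=O\big(n^{-\frac34+\frac1{2(b-1)}}\log^\gamma n\big).
\end{equation}
We know of no better bound under these assumptions.

Here we extend the representation to all $b>2$, improve the power of $n$ in (\ref{old}) for every $b$, and construct sequences that attain the new rate. The main step is a bound on the variance of the number of observations in a short interval. It is obtained by applying association to blocks of observations, whereas the variance bound in \cite{douge} comes from an inequality for pairs.

The dependence notion used throughout is that of Esary, Proschan and Walkup \cite{esary}: a family of random variables is associated when $\Cov(g_1(Y),g_2(Y))\geq0$ for each finite vector $Y$ drawn from it and all bounded coordinatewise nondecreasing $g_1,g_2$. Independent variables are associated, and association is preserved by nondecreasing maps and by limits. We refer to \cite{bulinski} for the general theory.

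\section{Main results}

The first two assumptions below are those of \cite{douge}. The third is used only where it is mentioned.
\begin{enumerate}
\item[(A.1)] Near $\xi_p$, the density $f$ is differentiable and $f'$ is bounded.
\item[(A.2)] For some $b_0\geq0$, $\Cov(X_1,X_{k+1})\leq b_0k^{-b}$ for all $k\geq1$.
\item[(A.3)] For some $b_1\geq 0$, $P(U_1\in I,\,U_{k+1}\in I)\leq b_1|I|^2$ for all $k\geq1$ and all intervals $I$ in a fixed neighborhood of $p$.
\end{enumerate}
Given (A.1) and $f(\xi_p)>0$, (A.3) holds if the pairs $(X_1,X_{k+1})$ have densities bounded near $(\xi_p,\xi_p)$, uniformly in $k$. The letters $c$ and $C$ stand for positive constants that may vary from line to line, and $Z_n=O_{a.s.}(r_n)$ means that $\limsup|Z_n|/r_n<\infty$ almost surely. Put $a_n=(\log\log n/n)^{1/2}$ and, for $h>0$,
\[
v(h)=\begin{cases}h^{2-4/b},&2<b<3,\\ h^{2/3}\log^{1/3}(e+1/h),&b=3,\\ h^{1-1/b},&b>3,\end{cases}
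\qquad\qquad v_*(h)=h^{\min(1,\,2-4/b)}.
\]

\begin{theorem}\label{thm1}
Let $f$ be bounded and let (A.2) hold with $b>2$. Then
\[
\sup_{0\leq t\leq1}|E_n(t)-t|=O_{a.s.}(a_n).
\]
If also (A.1) holds and $f(\xi_p)>0$, then $\xi_{n,p}-\xi_p=O_{a.s.}(a_n)$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $f$ be bounded and let (A.2) hold with $b>2$. For every $K>0$,
\[
\sup_{|t-p|\leq Ka_n}\big|(E_n(t)-t)-(E_n(p)-p)\big|=O_{a.s.}\big(a_n\sqrt{v(a_n)}\big).
\]
Under (A.3), $v$ may be replaced by $v_*$.
\end{theorem}

\begin{theorem}\label{thm3}
Let $f$ be bounded, $f(\xi_p)>0$, and let (A.1) and (A.2) hold with $b>2$. Then
\[
\xi_{n,p}-\xi_p=\frac{p-F_n(\xi_p)}{f(\xi_p)}+O_{a.s.}(r_n),\qquad
r_n=\begin{cases}(\log\log n/n)^{1-\frac1b},&2<b<3,\\ (\log\log n/n)^{\frac23}\log^{\frac16}n,&b=3,\\ (\log\log n/n)^{\frac34-\frac1{4b}},&b>3.\end{cases}
\]
Under (A.3), $r_n$ may be replaced by $r_n^*=(\log\log n/n)^{\min(1-\frac1b,\frac34)}$.
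\end{theorem}

\begin{theorem}\label{thm4}
Let $b>2$ and $0<p<1$.
\begin{enumerate}
\item[(i)] There is a strictly stationary associated sequence, uniform on $[0,1]$ and satisfying (A.2), such that almost surely
\[
\limsup_{n\to\infty}\frac{|R_n|}{r_n}>0\quad\text{if }b\neq3,\qquad
\limsup_{n\to\infty}\frac{|R_n|}{n^{-2/3}\log^{1/6}n}=\infty\quad\text{if }b=3.
\]
\item[(ii)] There is a strictly stationary associated sequence, uniform on $[0,1]$ and satisfying (A.2) and (A.3), such that $\limsup|R_n|/r_n^*>0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}
For $b>3$, the loss with respect to the exponent $\frac34$ is $\frac1{4b}$, less than half the loss in (\ref{old}). For instance, at $b=5$ the exponent rises from $\frac58$ to $\frac7{10}$. Under (A.3), Kiefer's rate holds for $b\geq4$ and may fail for every $b<4$.
\end{remark}

\begin{remark}
The rates of Theorem \ref{thm3} are optimal, iterated logarithm included, with the possible exception of $r_n$ at $b=3$. There the two bounds are within a factor $(\log\log n)^{2/3}$ of each other, and we do not determine the exact order. Letting $b\downarrow2$ in Theorem \ref{thm4} also shows that (A.2) with $b\leq2$ does not imply $R_n=O_{a.s.}(n^{-1/2-\eps})$ for any fixed $\eps>0$.
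\end{remark}

\section{Proofs of main results}

Until the proof of Theorem \ref{thm4}, $f$ is bounded and (A.2) holds with $b>2$. The $U_i$ are uniform and associated, and Lemma \ref{lemA1} gives
\begin{equation}\label{cov}
0\leq\Cov(U_1,U_{k+1})\leq Ck^{-b}.
\end{equation}
Let $w$ be either $v$ or $v_*$. There is $\theta\in(0,1)$ such that, for $K\geq1$ and $h>0$,
\begin{equation}\label{w}
K^\theta w(h)\leq w(Kh)\leq Kw(h),\qquad v(Kh)\leq K^{1-1/b}v(h).
\end{equation}
Moreover $w(h)\geq\max(h,h^{2-4/b})$ for $h\leq1$.

A \emph{block} is a finite set of consecutive positive integers. It is \emph{dyadic} if it has the form $\{j2^i+1,\dots,(j+1)2^i\}$. For a block $B$, a bounded function $g$ and an interval $I\subset\mathbb R$, set
\[
N_B(I)=\sum_{i\in B}\1_I(U_i),\qquad S_B(g)=\sum_{i\in B}\big(g(U_i)-Eg(U_i)\big),\qquad S_B(I)=S_B(\1_I).
\]
A subscript $m$ stands for the block $\{1,\dots,m\}$. The upper bounds rest on four lemmas. The first reduces variance estimates to short blocks.

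\begin{lemma}\label{lem1}
Let $J\subset[0,1]$ be an interval and $D,M\geq1$. Suppose that $ES_m(I)^2\leq Dm\,w(|I|)$ whenever $I\subset J$ and $m\leq\min(M,2|I|^{-4/b})$. Then $ES_m(I)^2\leq CDm\,w(|I|)$ for all $I\subset J$ and $m\leq M$, where $C$ does not depend on $D$ or $M$.
\end{lemma}

\noindent\textbf{Proof.} Let $\Gamma$ be the supremum of $\|S_m(I)\|_2/\sqrt{mw(|I|)}$ over $m\leq M$ and $I\subset J$ with $|I|>0$. It is finite because $ES_m(I)^2\leq m^2|I|$. Take $I=(s,t]$ of length $h$, let $\eps=\eta h$ with $0<\eta<1/2$, and put $g=\eps^{-1}\int_0^\eps\1_{(s+a,t-a]}\,da$. This function is $\eps^{-1}$-Lipschitz. By Minkowski's inequality and (\ref{w}),
\[
\|S_m(I)-S_m(g)\|_2\leq2\Gamma\eta^{\theta/2}\sqrt{mw(h)}.
\]
Cut $\{1,\dots,m\}$ into blocks of length $\ell=\lceil h^{-4/b}\rceil$, the last one possibly shorter. The hypothesis and Minkowski's inequality give $ES_B(g)^2\leq D|B|w(h)$ for each of them. By Lemma \ref{lemA1} and (\ref{cov}), the sum over the odd-numbered blocks has variance at most
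\[
Dmw(h)+Cm\eps^{-2}\ell^{1-b}\leq Dmw(h)+C\eta^{-2}mh^{2-4/b}\leq(D+C\eta^{-2})mw(h).
\]
The same holds for the even-numbered blocks. Hence $\Gamma\leq2\eta^{\theta/2}\Gamma+2(D+C\eta^{-2})^{1/2}$, and it remains to choose $\eta$ with $2\eta^{\theta/2}\leq1/2$. \qed

\begin{lemma}\label{lem2}
For all $m\geq1$ and all intervals $I$,
\[
ES_m(I)^2\leq Cm\,v(|I|).
\]
Under (A.3), $ES_m(I)^2\leq Cm\,v_*(|I|)$ for all $m$ and all $I$ in a neighborhood of $p$.
\end{lemma}

The order $m|I|^{1-1/b}$ was obtained in \cite{demichev} under the additional hypothesis that each variable is stochastically increasing in every other one. Step 1 below adapts the squaring argument of Hoffmann-J{\o}rgensen \cite{hj}.

\medskip
\noindent\textbf{Proof.} Under (A.3), for $I$ near $p$ of length $h$ and $m\leq2h^{-4/b}$, we have $ES_m(I)^2\leq mh+b_1m^2h^2\leq Cmv_*(h)$. Thus the second assertion follows from Lemma \ref{lem1}.

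For the first assertion, define for real $m,L>0$
\[
y(m,L)=\frac{m\,v(L/m)}{L^2},\qquad
x(m,L)=y(m,L)^b=\begin{cases}m^{4-b}L^{-4},&2<b<3,\\ mL^{-4}\log(e+m/L),&b=3,\\ mL^{-1-b},&b>3.\end{cases}
\]
By (\ref{w}), for $K\geq1$,
\begin{equation}\label{y}
K^{1/b}\leq\frac{y(Km,L)}{y(m,L)}\leq K^{1-\theta},\qquad K^{-2}\leq\frac{y(m,KL)}{y(m,L)}\leq K^{-1-1/b}.
\end{equation}
In particular $x(m,L)/m$ is nondecreasing in $m$. Given $t\in[0,1]$ and a dyadic block $B$, put
\[
\phi_B=\sup_{s\geq0}\big\{N_B([t-s,t+s])-8|B|s\big\},\qquad \Phi_B=\max_{B'\subset B,\ B'\text{ dyadic}}\phi_{B'}.
\]
Then $0\leq\Phi_B\leq|B|$ and $\Phi_B$ increases with $B$. Both $\phi$ and $\Phi$ are subadditive over partitions of $B$ into dyadic blocks. For $\Phi$, this is because a dyadic block $B'\subset B$ either lies in one piece or is a union of pieces. For $m$ a power of $2$, let
\[
\pi(m,L)=\sup_tP(\Phi_m>L).
\]

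Regard $\Phi_B$ as a function on $\mathbb R^B$. If $\|u-u'\|_1=d$, at most $d/\eps$ coordinates differ by more than $\eps$. Replacing $s$ by $s+\eps$ therefore gives
\[
|\Phi_B(u)-\Phi_B(u')|\leq\inf_{\eps>0}(d/\eps+8|B|\eps)\leq6\sqrt{|B|d}.
\]
It follows that the function $(1-144|B|L^{-2}\operatorname{dist}_{\ell^1}(u,\{\Phi_B>L\}))_+$ lies between the indicators of $\{\Phi_B>L\}$ and $\{\Phi_B>L/2\}$. It is $144|B|L^{-2}$-Lipschitz in each coordinate. So, for dyadic blocks $B,B'$ at distance at least $|B'|$, Lemma \ref{lemA1} yields
\begin{equation}\label{two}
P(\Phi_B>L,\ \Phi_{B'}>L')\leq\pi(|B|,L/2)\,\pi(|B'|,L'/2)+C\frac{|B|^2|B'|^{2-b}}{(LL')^2}.
\end{equation}

Fix a power $M$ of $2$. Let $A$ be the least number in $[1,\infty)$ such that
\[
\pi(m,L)\leq Ax(m,L)\quad\text{for all }L>0\text{ and all powers }m\leq M\text{ of }2.
\]
Such a number exists because $\pi(m,L)=0$ for $L\geq m$. We shall bound $A$ independently of $M$. No constant below depends on $A$ or $M$.

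\smallskip
\emph{Step 1. For powers $m\leq M$ of $2$,}
\begin{equation}\label{square}
\pi(m,L)\leq CA^2x(m,L)^2+Cx(m,L).
\end{equation}
We may assume $L>12$, since otherwise $x(m,L)\geq c$. Suppose that $\Phi_m>L$. Choose a shortest dyadic block $B^*\subset\{1,\dots,m\}$ with $\Phi_{B^*}>L/12$, and write $|B^*|=m2^{-i_0}>L/12$. By minimality and subadditivity, each dyadic sub-block of $\{1,\dots,m\}$ of this length has $\Phi\leq L/6$.

For $0\leq i\leq i_0$, let $B^{(i)}$ be the dyadic block of length $m2^{-i}$ containing $B^*$. Let $Q_i$ be the union of $B^{(i)}$ and its neighbors of the same length inside $\{1,\dots,m\}$. The set $Q_{i-1}\setminus Q_i$ consists of at most three dyadic blocks of length $m2^{-i}$, each at distance at least $m2^{-i}$ from $B^{(i)}$. The blocks forming $Q_{i_0}$ contribute at most $L/2$ to the subadditive bound on $\Phi_m$. Hence the values of $\Phi$ on the blocks forming the sets $Q_{i-1}\setminus Q_i$, $1\leq i\leq i_0$, add up to more than $L/2$.

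Put $\delta=1/(4b)$ and $j(i)=\min(i,i_0-i)$, so that $\sum_i2^{-\delta j(i)}\leq C$. For some $i$, with $j=j(i)$, one of the blocks $B'$ forming $Q_{i-1}\setminus Q_i$ satisfies $\Phi_{B'}>c2^{-\delta j}L$. The block $B=B^{(i+j)}$ contains $B^*$, so $\Phi_B>L/12$, and it is at distance at least $|B'|$ from $B'$. For given $(i,j)$ there are at most $3\cdot2^{i+j}$ possible pairs $(B,B')$. Writing $\ell=m2^{-i}$ and using (\ref{two}), we get
\[
\pi(m,L)\leq C\sum_{i:\,\ell>L/12}\ \sum_{j=0}^i2^{i+j}\Big[A^2x(2^{-j}\ell,L/24)\,x(\ell,c2^{-\delta j}L)+2^{-2j+2\delta j}\ell^{4-b}L^{-4}\Big].
\]
By (\ref{y}), the two factors $x$ are at most $C2^{-i-j}x(m,L)$ and $C2^{-i+j/2}x(m,L)$. Since $\sum_i\sum_{j\leq i}2^{-i+j/2}<\infty$, the first terms add up to at most $CA^2x(m,L)^2$. The second terms add up to at most
\[
CmL^{-4}\sum_{L/12<2^r\leq m}2^{r(3-b)}\leq Cx(m,L).
\]
This proves (\ref{square}).

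\smallskip
\emph{Step 2. With $\gamma=2/(2b+1)$, for all integers $m\leq M$ and all intervals $I$,}
\begin{equation}\label{varA}
ES_m(I)^2\leq CA^\gamma m\,v(|I|).
\end{equation}
We may assume $I\subset[0,1]$ and, by Lemma \ref{lem1}, $m\leq2h^{-4/b}$, where $h=|I|$. Put $L_0=v(h)/h$ and $m_0=v(h)/h^2$. Then $x(m_0,L_0)=1$ and $m\leq2m_0$. Let $m'\leq M$ be the power of $2$ in $[m,2m)$. Taking for $t$ the midpoint of $I$, we have $N_m(I)\leq\Phi_{m'}+4m'h\leq\Phi_{m'}+16L_0$. For $K\geq32$, (\ref{y}) gives $x(m',KL_0/2)\leq C(m/m_0)K^{-b-1}$, and so by (\ref{square})
\[
P(N_m(I)>KL_0)\leq C\frac m{m_0}\big(A^2K^{-2b-2}+K^{-b-1}\big).
\]
Markov's inequality bounds the same probability by $(m/m_0)K^{-1}$. Use the latter bound for $K\leq32A^\gamma$ and the former for larger $K$. This gives
\[
EN_m(I)^2=2L_0^2\int_0^\infty KP(N_m(I)>KL_0)\,dK\leq C\frac{mL_0^2}{m_0}\big(A^\gamma+A^{2-2b\gamma}+1\big).
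\]
As $L_0^2/m_0=v(h)$ and $2-2b\gamma=\gamma$, (\ref{varA}) follows.

\smallskip
\emph{Step 3. $A$ is bounded.} Let $\ell\leq M$ be a power of $2$, and put $s_j=2^jL/(4\ell)$ and $I_j=[t-s_j,t+s_j]$ for $j\geq0$. If $\phi_\ell>L$, then $N_\ell([t-s,t+s])>L+8\ell s$ for some $s$. For the least $j$ with $s\leq s_j$ we then have $N_\ell(I_j)>4\ell s_j$, whence $S_\ell(I_j)>\ell|I_j|=2^{j-1}L$. Chebyshev's inequality, (\ref{varA}) and (\ref{y}) give
\begin{equation}\label{cheb}
P(\phi_\ell>L)\leq CA^\gamma\sum_{j\geq0}y(\ell,2^{j-1}L)\leq CA^\gamma y(\ell,L).
\end{equation}
Let $\ell\leq m\leq M$ be powers of $2$. If $\Phi_m>L$, then either $\Phi_B>L$ for a dyadic block of length $\ell$, or $\phi_B>L$ for a longer one. Thus
\begin{equation}\label{up}
\pi(m,L)\leq\frac m\ell\Big[\pi(\ell,L)+CA^\gamma\sum_{r\geq1}2^{-r}y(2^r\ell,L)\Big]
\leq\frac{x(m,L)}{x(\ell,L)}\big[\pi(\ell,L)+CA^\gamma y(\ell,L)\big].
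\end{equation}

Fix $\eps\in(0,1)$. If $Ax(m,L)\leq\eps$, then $\pi(m,L)\leq C(\eps A+1)x(m,L)$ by (\ref{square}). Otherwise let $\ell<m$ be the largest power of $2$ with $Ax(\ell,L)\leq\eps$, or $\ell=1$ if there is none. In both cases $x(\ell,L)\geq2^{-b}\eps/A$ and
\[
\pi(\ell,L)\leq C(\eps A+1)x(\ell,L)+CA^\gamma y(\ell,L).
\]
This follows from (\ref{square}) in the first case, and from (\ref{cheb}) and $\Phi_1=\phi_1$ in the second. Insert it in (\ref{up}), use $y/x=x^{1/b-1}$, and take the supremum of $\pi(m,L)/x(m,L)$ over $m$ and $L$. We obtain
\[
A\leq C\eps A+C_\eps A^{\gamma+1-1/b},
\]
with $C$ independent of $\eps$. Choose $\eps$ with $C\eps\leq1/2$. Since $\gamma<1/b$, $A$ is bounded independently of $M$, and (\ref{varA}) proves the lemma. \qed

\medskip
We next pass from variances to maximal inequalities. Put
\[
\omega_B(h)=\max_{B'\subset B}\ \sup_{p-h\leq s<t\leq p+h}|S_{B'}((s,t])|,
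\]
where $B'$ runs over all sub-blocks of $B$. In the next two lemmas, either $w=v$ and $h_*=\infty$, or (A.3) holds, $w=v_*$, and $h_*>0$ is such that the second bound of Lemma \ref{lem2} holds in $[p-h_*,p+h_*]$. Further, $N$ is a sufficiently large power of $2$ and $\Lambda=\log N$. The argument combines dyadic chaining with the truncation method of Fuk and Nagaev \cite{fuk}.

\begin{lemma}\label{lem3}
There is a constant $C_0$ with the following property. Let $\ell<m\leq N$ be powers of $2$, $1\leq\lambda<m$, $1\leq z\leq\Lambda^2$ and $\lambda/(m\Lambda)\leq h\leq\min(N,h_*/3)$. If $\lambda^2\geq C_0zm\,w(h)$, then
\[
P(\omega_m(h)>\lambda)\leq\frac m\ell P\big(\omega_\ell(3h)>\lambda\Lambda^{-7}\big)+Ce^{-z}+C\Lambda^{12}m^3\ell^{1-b}\lambda^{-4}.
\]
\end{lemma}

\noindent\textbf{Proof.} Cut $\{1,\dots,m\}$ into blocks $B_1,\dots,B_{m/\ell}$ of length $\ell$. Let $\Omega$ be the event that $\omega_{B_k}(3h)\leq\lambda\Lambda^{-7}$ for every $k$. Its complement accounts for the first term.

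Bisect $(p-2h,p+2h]$ repeatedly until the mesh $\eps$ lies in $(\lambda/(2m\Lambda),\lambda/(m\Lambda)]$. This takes at least two and at most $C\Lambda$ generations. For a half-open interval $I$ with endpoints in the resulting grid, put $g_I=\eps^{-1}\int_0^\eps\1_{I+a}\,da$. On $\Omega$ we have $|S_{B_k}(g_I)|\leq\lambda\Lambda^{-7}$.

For every $I'=(s,t]\subset(p-h,p+h]$ there are grid intervals $I^-\subset I^+$, the first possibly empty, with $g_{I^-}\leq\1_{I'}\leq g_{I^+}$ and $|I^+|-|I^-|\leq4\eps$. Hence
\[
|S_B(I')|\leq\max_\pm|S_B(g_{I^\pm})|+4\lambda/\Lambda\qquad\text{for }B\subset\{1,\dots,m\}.
\]
On $\Omega$, deleting the incomplete blocks $B_k$ at the two ends of $B$ changes $S_B(I')$ by at most $2\lambda\Lambda^{-7}$. So on $\Omega\cap\{\omega_m(h)>\lambda\}$ we have $|S_B(g_I)|>\lambda/2$ for some grid interval $I$ and some union $B$ of consecutive $B_k$.

Decompose $B$ and $I$ into dyadic pieces, with at most two of each length, and separate odd and even $k$. Since $\sum_{i,j\geq0}(i+1)^{-2}(j+1)^{-2}<3$, there are $0\leq i,j\leq C\Lambda$, a dyadic block of length $m2^{-i}\geq\ell$ and a dyadic interval $I$ of length $4h2^{-j}$ such that
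\begin{equation}\label{rect}
\Big|\sum_{k\in\mathcal K}S_{B_k}(g_I)\Big|>\mu:=\frac{\lambda}{48(i+1)^2(j+1)^2}.
\end{equation}
Here $\mathcal K$ indexes the $B_k$ of one parity in that dyadic block.

Fix such $i,j,I,\mathcal K$. Put $\tau=\mu/(16(z+i+j))$, and let $Z_k$ be the projection of $S_{B_k}(g_I)$ onto $[-\tau,\tau]$. As $\tau\geq c\lambda\Lambda^{-6}$, we have $Z_k=S_{B_k}(g_I)$ on $\Omega$. By Lemma \ref{lem2}, Minkowski's inequality and (\ref{w}),
\[
V:=\sum_{k\in\mathcal K}ES_{B_k}(g_I)^2\leq C2^{-i-\theta j}mw(h)\leq\mu\tau/4,
\]
provided that $C_0$ is large enough, independently of $i$ and $j$. Consequently $\sum|EZ_k|\leq V/\tau\leq\mu/4$. For independent variables $Z_k^*$ distributed as the $Z_k$, Bernstein's inequality gives
\[
P\Big(\Big|\sum Z_k^*\Big|>\frac\mu2\Big)\leq2\exp\Big(-\frac{\mu^2/16}{2V+\mu\tau/3}\Big)\leq2e^{-z-i-j}.
\]
There are $2^{i+j+1}$ choices of $(I,\mathcal K)$ for each $(i,j)$, so these bounds add up to at most $Ce^{-z}$.

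It remains to add the errors made in passing to independent variables. For $I=(s,t]$, let $\psi_I$ be the projection of $\mathbb R$ onto $[s,t+\eps]$. Then $g_I=g_I\circ\psi_I$. So $Z_k$ is a function of the associated variables $\psi_I(U_a)$, $a\in B_k$, which is $\eps^{-1}$-Lipschitz in each coordinate. By Lemma \ref{lemA2}, the error for (\ref{rect}) is at most
\[
C\mu^{-2}\eps^{-2}m2^{-i}\sum_{r\geq\ell}\Cov(\psi_I(U_1),\psi_I(U_{r+1})).
\]
The sum $\psi$ of the $\psi_I$ over the intervals of generation $j$ is $2$-Lipschitz. Since all the $\psi_I$ are nondecreasing, association gives
\[
\sum_I\Cov(\psi_I(U_1),\psi_I(U_{r+1}))\leq\Cov(\psi(U_1),\psi(U_{r+1}))\leq Cr^{-b}.
\]
Thus the errors for a given $(i,j)$ add up to at most $C\mu^{-2}\eps^{-2}m\ell^{1-b}\leq C\Lambda^{10}m^3\ell^{1-b}\lambda^{-4}$. There are at most $C\Lambda^2$ pairs $(i,j)$. \qed

\begin{lemma}\label{lem4}
Let $1\leq z\leq\Lambda$ and $N^{-1/2}\leq h\leq1$. If $h_*<\infty$, assume also that $h\leq1/\Lambda$. Then
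\[
P\big(\omega_N(h)>C_1\sqrt{zNw(h)}\big)\leq Ce^{-z}+CN^{-c},
\]
where the constants do not depend on $N$, $h$ or $z$.
\end{lemma}

\noindent\textbf{Proof.} Take $C_1\geq1$ with $C_1^2\geq2C_0$, and put $\lambda_0=C_1\sqrt{zNw(h)}$. By (\ref{w}), $w(h)/(Nh^2)\leq w(N^{-1/2})\leq CN^{-\theta/2}$. Together with the lower bound on $w$, this gives
\begin{equation}\label{lam}
\max(N^{1/4},N^{1/b})\leq\lambda_0\leq hN^{1-\theta/5}.
\end{equation}
Fix $\delta\in(0,1/5)$, let $K$ be the power of $2$ in $[N^\delta,2N^\delta)$, and define
\[
m_j=NK^{-j},\qquad\lambda_j=\lambda_0\Lambda^{-7j},\qquad h_j=3^j\Big(h+\frac{\lambda_j}{m_j\Lambda}\Big).
\]
Let $J$ be the first index with $m_J\leq\lambda_J$. Then $1\leq J\leq1/\delta$, and $m_J$ is a positive integer by (\ref{lam}). Also $P(\omega_{m_J}(h_J)>\lambda_J)=0$.

For $j<J$ we have $3h_j\leq h_{j+1}$ and $h_j\leq C(h+1/\Lambda)$. We apply Lemma \ref{lem3} to $(m,\ell,\lambda,h)=(m_j,m_{j+1},\lambda_j,h_j)$, with the given $z$ if $j=0$ and with $\Lambda^2$ in place of $z$ if $j\geq1$. For $j=0$ its last hypothesis holds because $h_0\leq2h$. For $j\geq1$ it holds because, by (\ref{w}) and (\ref{lam}),
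\[
m_jw(h_j)\leq Cm_j\big(w(h)+w(\lambda_0/m_j)\big)\leq CN\big(w(h)/K+w(\lambda_0/N)\big)\leq N^{-c}\lambda_0^2.
\]
Combining the $J$ inequalities, we obtain
\[
P(\omega_N(h)>\lambda_0)\leq Ce^{-z}+CNe^{-\Lambda^2}+C\Lambda^{12}K^{b-1}\sum_{j<J}Nm_j^{3-b}\lambda_j^{-4}.
\]
If $b\leq3$, use $m_j\leq N$ and (\ref{lam}): each term of the sum is at most $\Lambda^CN^{4-b-4/b}=\Lambda^CN^{-(b-2)^2/b}$. If $b>3$, use $m_j>\lambda_j$: each term is at most $\Lambda^CN\lambda_0^{-1-b}\leq\Lambda^CN^{-(b-3)/4}$. The lemma follows on choosing $\delta$ small in terms of $b$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}.} Apply Lemma \ref{lem4} with $w=v$, $h=1$ and $z=2\log\log N$. The bounds are summable over the powers $N$ of $2$. For $N/2<n\leq N$ we have $n\sup_t|E_n(t)-t|\leq\omega_N(1)$, so the Borel--Cantelli lemma gives the first assertion.

The variable $\tilde\xi_n=F(\xi_{n,p})$ is the $\lceil np\rceil$th order statistic of $U_1,\dots,U_n$. Whether or not there are ties,
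\begin{equation}\label{sand}
E_n(\tilde\xi_n-)\leq p\leq E_n(\tilde\xi_n).
\end{equation}
Hence $\tilde\xi_n-p=O_{a.s.}(a_n)$. The second assertion follows because $F$ is nondecreasing, $F(\xi_p)=p$ and $F'(\xi_p)>0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}.} For $N/2<n\leq N$, the supremum is at most $\omega_N(2Ka_N)/n$. Apply Lemma \ref{lem4} with $h=2Ka_N$ and $z=2\log\log N$. By the Borel--Cantelli lemma and (\ref{w}), the supremum is $O_{a.s.}(a_n\sqrt{w(a_n)})$, with $w=v$ in general and $w=v_*$ under (A.3). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}.} Almost surely, Theorem \ref{thm2} holds for all integers $K$ at once. Since $\tilde\xi_n-p=O_{a.s.}(a_n)$, both outer terms of (\ref{sand}) equal $\tilde\xi_n+E_n(p)-p+O_{a.s.}(a_n\sqrt{w(a_n)})$. As $E_n(p)=F_n(\xi_p)$ almost surely,
\[
F(\xi_{n,p})-p=p-F_n(\xi_p)+O_{a.s.}\big(a_n\sqrt{w(a_n)}\big).
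\]
By (A.1) and Theorem \ref{thm1}, the left side is $f(\xi_p)(\xi_{n,p}-\xi_p)+O_{a.s.}(a_n^2)$. Finally, $a_n\sqrt{v(a_n)}\asymp r_n$ and $a_n\sqrt{v_*(a_n)}=r_n^*$, and both dominate $a_n^2$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm4}.} For $b>4$, (ii) is Kiefer's theorem \cite{kiefer} for independent variables. In all other cases we modify an independent sequence: during random stretches of time, the observations in an interval of length about $\rho$ are pushed into one of length about $h$. Long visits to small sets also drive the counterexamples of Doukhan, Massart and Rio \cite{dmr} for mixing sequences. Here the modification must be monotone in order to preserve association.

\smallskip
\emph{Step 1. Parameters.} Let $T_k=\lceil\beta\log k\rceil$ and $h_k=(T_k/n_k)^{1/2}$ for $k\geq k_0$, where $\beta>0$ will be chosen in Step 5 and $k_0=k_0(\beta)$ is large. The constants below do not depend on $\beta$. We use three choices of a function $w$, integers $n_k$ and finite sets $\mathcal R_k$:
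\[
\begin{array}{lllll}
\text{(a)}&b>3,&w=v,&n_k=2^{k^2},&\mathcal R_k=\{1\};\\[2pt]
\text{(b)}&2<b\leq4,&w=v_*,&n_k=2^{k^2},&\mathcal R_k=\{16h_k\};\\[2pt]
\text{(c)}&b=3,&w=v,&n_k=2^{4^k},&\mathcal R_k=\{2^{-j}:j\in\mathbb N\}\cap[h_k^{1/2},h_k^{1/3}].
\end{array}
\]
Call $\alpha=(k,\rho)$, with $\rho\in\mathcal R_k$, an index of stage $k$, and write $\rho_\alpha=\rho$. Put
\[
L_k=\frac{w(h_k)}{h_k}\geq1,\qquad m_\alpha=\Big\lceil\frac{L_k}{\rho_\alpha}\Big\rceil,\qquad q_\alpha=\frac{h_k}{|\mathcal R_k|\rho_\alpha}.
\]
For $\alpha$ of stage $k$, with sums taken over that stage,
\begin{equation}\label{par}
16h_k\leq\rho_\alpha\leq1,\quad L_k\leq\rho_\alpha m_\alpha\leq2L_k,\quad\sum q_\alpha\rho_\alpha=h_k,\quad\sum q_\alpha\leq\frac1{16},\quad q_\alpha\rho_\alpha^4\leq Cm_\alpha^{-b}.
\end{equation}
The last inequality is immediate in cases (a) and (b). In case (c) it follows from $h_kL_k^3=\log(e+1/h_k)\leq C|\mathcal R_k|$. In every case, each interval $[2^j,2^{j+1})$ contains $m_\alpha$ for a bounded number of indices $\alpha$.

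\smallskip
\emph{Step 2. The sequence.} Take mutually independent variables $V_i$, $\sigma_i$ $(i\geq1)$ and $\zeta_{\alpha,j}$ $(j\in\mathbb Z)$. Here $V_i$ is uniform on $(0,1)$, and $\sigma_i$ and $\zeta_{\alpha,j}$ are Bernoulli with means $1-p$ and $q_\alpha/m_\alpha$. Put $A_{\alpha,i}=\max_{i-m_\alpha<j\leq i}\zeta_{\alpha,j}$, so that $EA_{\alpha,i}\leq q_\alpha$. Say that $\alpha$ \emph{acts at} $i$ if $A_{\alpha,i}=1$ and $V_i\leq\rho_\alpha$. Since $\sum_kh_k<\infty$, almost surely only finitely many indices act at each $i$. Define
\[
Y_i=\min\Big(\{V_i\}\cup\big\{h_k(1+V_i/\rho):(k,\rho)\text{ acts at }i\big\}\Big).
\]
By (\ref{par}), $Y_i$ has a density bounded by $1+\sum_k\1_{[h_k,2h_k]}\leq2$. Let $G$ be its distribution function, and set
\[
X_i=(1-\sigma_i)\,pV_i+\sigma_i\big(p+(1-p)G(Y_i)\big).
\]
This sequence is strictly stationary and uniform on $[0,1]$. It is associated, because $X_i$ is nondecreasing in the independent variables $\sigma_i$, $V_i$ and $-\zeta_{\alpha,j}$.

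Given $\zeta$, the $X_i$ are independent, and $E(X_i\mid\zeta)$ is a function of $(A_{\alpha,i})_\alpha$. Changing $A_{\alpha,i}$ affects $Y_i$ only if $V_i\leq\rho_\alpha$, and then by at most $\rho_\alpha$. So it changes $E(X_i\mid\zeta)$ by at most $2\rho_\alpha^2$. Apply Lemma \ref{lemA1} with finitely many stages, keeping $G$ fixed, and pass to the limit. This gives
\[
\Cov(X_1,X_{r+1})\leq4\sum_\alpha\rho_\alpha^4\Cov(A_{\alpha,1},A_{\alpha,r+1})\leq4\sum_{\alpha:\,m_\alpha>r}q_\alpha\rho_\alpha^4\leq Cr^{-b},
\]
which is (A.2).

In case (b), the conditional density of $Y_i$ given $\zeta$ is at most $17$. A given value of $V_i$ can be lowered only by the index with $h_k<V_i\leq16h_k$, so $G'\geq15/16$ almost everywhere on $(0,1)$. Hence the conditional density of $X_i$ is bounded by a constant, and (A.3) follows from conditional independence.

We shall prove that in all three cases, almost surely,
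\begin{equation}\label{goal}
|R_{n_k}|\geq c\,h_k\sqrt{w(h_k)}\quad\text{for infinitely many }k.
\end{equation}
This implies the theorem. Indeed, $h_k\asymp a_{n_k}$ in cases (a) and (b), and $v=v_*$ for $b<3$. In case (c), the right side of (\ref{goal}) has order $T_k^{2/3}n_k^{-2/3}\log^{1/6}n_k$.

\smallskip
\emph{Step 3. Fluctuations produced by one stage.} Fix a large $k$ and write $n,h,T,L$ for $n_k,h_k,T_k,L_k$. Let $P_\sigma$ and $E_\sigma$ denote conditioning on all the $\sigma_i$. Let $t\in[4h,6h]$ be a function of the $\sigma_i$, and let $y$ be the largest solution of $G(y)=t$. Since $G(y)\geq y$ and $G(2h)\leq2h+\sum_{l\geq k}h_l<4h$, we have $2h<y\leq6h<h_{k-1}$. Thus $G(Y_i)\leq t$ if and only if $V_i\leq y$ or an index of stage at least $k$ acts at $i$.

Let $I_i^{(l)}$ be the indicator that $V_i\leq y$ or an index of one of the stages $k,\dots,l$ acts at $i$. Put
\[
Z_B=\sum_{i\in B}\sigma_i\big(I_i^{(k)}-E_\sigma I_i^{(k)}\big),\qquad M=\lceil L/h\rceil.
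\]
In the rest of this step, $\alpha$ runs over stage $k$, so that $m_\alpha\leq M$.

Suppose first that $|B|\leq M$. Let $\Xi$ be the sum of the $\zeta_{\alpha,j}$ that enter some $A_{\alpha,i}$ with $i\in B$. By (\ref{par}), $E\Xi\leq2M\sum q_\alpha/m_\alpha\leq2Mh/L\leq4$. Given $\sigma$ and $\zeta$, the indicators $I_i^{(k)}$, $i\in B$, are independent, and their sum has mean at most $My+2L\Xi\leq CL(1+\Xi)$. A sum of independent indicators with mean $\mu$ has fourth moment at most $C(1+\mu)^4$. Using this twice gives $E_\sigma Z_B^4\leq CL^4$. A general block can be cut into pieces of length $M$, and the sums over pieces of the same parity are independent under $P_\sigma$. As $L^2/M\leq w(h)$, we obtain for every block $B$
\begin{equation}\label{four}
E_\sigma Z_B^4\leq C(|B|/M+1)^2L^4\leq C\big((|B|+M)w(h)\big)^2.
\end{equation}

Next suppose that
\begin{equation}\label{good}
|B|\geq M,\qquad\sum_{i\in B}\sigma_i\geq(1-p)|B|/2.
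\end{equation}
Let $\Delta_{\alpha,j}=E_\sigma(Z_B\mid\zeta_{\alpha,j}=1)-E_\sigma(Z_B\mid\zeta_{\alpha,j}=0)$. For $j\leq i<j+m_\alpha$, switching $\zeta_{\alpha,j}$ from $0$ to $1$ raises $I_i^{(k)}$ whenever $y<V_i\leq\rho_\alpha$ and all the other $\zeta$'s entering $I_i^{(k)}$ vanish. By (\ref{par}), this has probability at least $\frac{15}{16}(\rho_\alpha-6h)\geq\rho_\alpha/2$. Hence $\sum_j\Delta_{\alpha,j}\geq c\rho_\alpha m_\alpha|B|$, and this sum has at most $2|B|$ nonzero terms. The inequalities of Bessel and Cauchy--Schwarz give
\[
E_\sigma Z_B^2\geq\sum_{\alpha,j}\Var(\zeta_{\alpha,j})\Delta_{\alpha,j}^2\geq c|B|\sum_\alpha q_\alpha\rho_\alpha^2m_\alpha\geq c|B|Lh=c|B|w(h).
\]
Since $Z_B$ is centered, H\"older's inequality and (\ref{four}) now show that
\[
2E_\sigma(Z_B)_+=E_\sigma|Z_B|\geq(E_\sigma Z_B^2)^{3/2}(E_\sigma Z_B^4)^{-1/2}\geq c\sqrt{|B|w(h)}.
\]
By the Paley--Zygmund inequality, $P_\sigma(Z_B\geq c\sqrt{|B|w(h)})\geq c$.

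Cut $\{n_{k-1}+1,\dots,n\}$ into $T$ blocks $B_1,\dots,B_T$, each of length at least $n/(2T)$. These lengths exceed $M$, because $M\leq2w(h)n/T$. Under $P_\sigma$ the $Z_{B_r}$ are associated, being nondecreasing in the $\zeta_{\alpha,j}$ and the $-V_i$. Therefore, if every $B_r$ satisfies (\ref{good}),
\begin{equation}\label{mod}
P_\sigma\Big(\sum_{r=1}^TZ_{B_r}\geq2c_1\sqrt{Tnw(h)}\Big)\geq\prod_{r=1}^TP_\sigma\Big(Z_{B_r}\geq2c_1\sqrt{nw(h)/T}\Big)\geq e^{-CT},
\end{equation}
where $c_1$ and $C$ depend only on $p$ and $b$.

\smallskip
\emph{Step 4. The other terms.} Write
\[
\Sigma:=\sum_{i=1}^n\sigma_i\big(\1_{\{G(Y_i)\leq t\}}-t\big)=\sum_{r=1}^TZ_{B_r}+Z'.
\]
Then $Z'$ is the sum of $Z_{\{1,\dots,n_{k-1}\}}$ and of the centered sums $\sum_{i\leq n}\sigma_i(I_i^{(l)}-I_i^{(l-1)})$, $l>k$. In cases (b) and (c) the latter vanish, because $\rho_\alpha\leq h$ at all later stages. In case (a), the indicators $I_i^{(l)}-I_i^{(l-1)}$ have mean at most $h_l$ and are independent at lags of at least $m_{(l,1)}$. So the $l$th sum has conditional variance at most $2nm_{(l,1)}h_l\leq4nw(h_l)$. By (\ref{four}) and Minkowski's inequality, for large $k$,
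\begin{equation}\label{rest}
E_\sigma Z'^2\leq C(n_{k-1}+M)w(h)+Cnw(h_{k+1})\leq k^{-4}nw(h).
\end{equation}

\smallskip
\emph{Step 5. Conclusion.} Define $u$ by $\sum_{i\leq n}\sigma_i=n(1-p)(1+u)$, so that $p-F_n(p)=(1-p)u$. Let $H_k$ be the event that $5h\leq u\leq6h$ and every $B_r$ satisfies (\ref{good}). On $H_k$, choose
\[
t=u-d,\qquad d=c_1h\sqrt{w(h)}=c_1\sqrt{Tw(h)/n}.
\]
For large $k$ we have $t\in[4h,6h]$, as required in Step 3. Let $D_k=H_k\cap\{\sum_rZ_{B_r}\geq2nd\}$. This event belongs to the $\sigma$-field $\mathcal F_k$ generated by $(\sigma_i,V_i)_{i\leq n_k}$ and the $\zeta$'s of stages up to $k$. Given all the $\sigma_i$, the $Z_{B_r}$ are independent of $\mathcal F_{k-1}$. Hence (\ref{mod}) gives
\[
P(D_k\mid\mathcal F_{k-1})\geq e^{-CT}P(H_k\mid\mathcal F_{k-1}).
\]

By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely $|\sum_{i\leq n_{k-1}}(\sigma_i-1+p)|\leq\sqrt{n_k}$ for all large $k$. When this holds, the local de Moivre--Laplace theorem, applied to deviations of order $\sqrt{Tn}=o(n^{2/3})$, gives $P(5h\leq u\leq6h\mid\mathcal F_{k-1})\geq e^{-CT}$. The conditional probability that some $B_r$ violates (\ref{good}) is at most $CT^2/n$, which is negligible in comparison. So, almost surely, $P(D_k\mid\mathcal F_{k-1})\geq e^{-C_2T_k}$ for all large $k$, with $C_2$ independent of $\beta$. Take $\beta=1/C_2$. Then these conditional probabilities have an infinite sum, and L\'evy's conditional Borel--Cantelli lemma shows that $D_k$ occurs infinitely often almost surely.

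By (\ref{rest}), the probability that $H_k$ occurs and $|Z'|>nd$ is $O(k^{-2})$. Almost surely, therefore, there are infinitely many $k$ for which $H_k$ occurs and $\Sigma\geq nd$. For these $k$,
\[
n\big(F_n(p+(1-p)t)-p\big)=n(1-p)\big((1+u)t-u\big)+\Sigma\geq-n(1-p)d+nd\geq0.
\]
Thus $\xi_{n,p}\leq p+(1-p)t$, that is, $R_n\leq(1-p)(t-u)=-(1-p)d$. This proves (\ref{goal}). \qed

\appendix
\section{Appendix}

\begin{lemma}[\cite{bulinski}, Theorem 1.5.3]\label{lemA1}
Let $(Y_i)$ be associated and square integrable, and let $B,B'$ be finite index sets. If $g_1$ and $g_2$ are real Lipschitz functions whose constants in the $i$th and $j$th coordinates are $a_i$ and $a_j'$, then
\[
\big|\Cov\big(g_1((Y_i)_{i\in B}),g_2((Y_j)_{j\in B'})\big)\big|\leq\sum_{i\in B}\sum_{j\in B'}a_ia_j'\Cov(Y_i,Y_j).
\]
\end{lemma}

The next lemma is a smoothed form of Newman's inequality for characteristic functions \cite{newman}.

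\begin{lemma}\label{lemA2}
Let $(Y_i)$ be associated and square integrable, and let $B_1,\dots,B_r$ be disjoint finite sets. Let $Z_k$ be a real function of $(Y_i)_{i\in B_k}$ that is $a$-Lipschitz in each coordinate. If $Z_1^*,\dots,Z_r^*$ are independent and $Z_k^*$ has the law of $Z_k$, then for $\mu>0$
\[
P\Big(\Big|\sum_kZ_k\Big|>\mu\Big)\leq P\Big(\Big|\sum_kZ_k^*\Big|>\frac\mu2\Big)+\frac{Ca^2}{\mu^2}\sum_{k<l}\ \sum_{i\in B_k,\,j\in B_l}\Cov(Y_i,Y_j),
\]
where $C$ is an absolute constant.
\end{lemma}

\noindent\textbf{Proof.} Denote the sum of covariances by $W$. Split off the factors $e^{\mathrm isZ_k}$ one at a time, and apply Lemma \ref{lemA1} to real and imaginary parts. This shows that the characteristic functions of $\sum Z_k$ and $\sum Z_k^*$ differ at $s$ by at most $4s^2a^2W$. Fix a smooth function $\chi$ with $\1_{[-1/2,1/2]}\leq\chi\leq\1_{[-1,1]}$. By Fourier inversion, $E\chi(\sum Z_k/\mu)$ and $E\chi(\sum Z_k^*/\mu)$ differ by at most $Ca^2\mu^{-2}W\int s^2|\widehat\chi(s)|\,ds$. The claim follows. \qed

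\end{document}
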